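# DIFFERENTIABILITY OF THE LAW OF MCKEAN-VLASOV EVOLUTION EQUATIONS ON HILBERT SPACES WITH RESPECT TO ADAPTED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask when the law of a controlled McKean-Vlasov evolution equation has a derivative with respect to an adapted relaxed control. The coefficients are Lipschitz, and depend differentiably on the law and on a Lipschitz function of the state. For suitably nondegenerate Hilbert-Schmidt noise, the derivative exists in the Kantorovich metric at every positive time if the control acts only on the drift. If it also acts on the diffusion, the derivative exists at almost every time provided the mean square modulus of continuity $\omega$ of the control satisfies Dini's condition. If the covariance is comparable to a fixed one whose Cameron-Martin space is boundedly invariant under the semigroup, the weaker condition $\int_0\omega(\delta)\delta^{-1}|\log\delta|^{-1/2}d\delta<\infty$ suffices. Every modulus violating either condition admits a counterexample in the corresponding class. Next we take additive noise $G\,dW$ and drifts with values in a dense invariant Hilbert subspace $V$. The derivative exists in the time-integrated variation norm for all such systems if and only if $V\subset\operatorname{Ran}G$. As an application we obtain a minimum principle for these nonsmooth coefficients.

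**Keywords:** McKean-Vlasov equation, Hilbert spaces, relaxed controls, differentiability of measures, minimum principle.

**2020 Mathematics Subject Classification:** 60H15, 93E20, 49K27, 46G05.

## 1. Introduction

The coefficients of a McKean-Vlasov equation depend on the law of its solution. Linearization with respect to the control therefore leads to the quotients
$$\nu^\varepsilon(t)\equiv\varepsilon^{-1}(\mu^\varepsilon(t)-\mu^o(t)),$$
where $\mu^o$ and $\mu^\varepsilon$ are the laws under the controls $u^o$ and $u^o+\varepsilon(u-u^o)$. Ahmed [1, Lemma 6.1] bases his necessary conditions on their convergence to a signed measure in a weighted variation norm. His argument shows that they are bounded in a weaker metric $\rho$ of Kantorovich type. We ask when they actually converge, in either sense. Convergence can fail in both, even for coefficients independent of the state and its law.

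The usual approach through Lions' derivative, as in Carmona and Delarue [9] and, in infinite dimensions, Spille and Stannat [18], avoids the question by assuming more smoothness. For instance, if $\varphi$ is merely Lipschitz, then $\mu\mapsto\int\varphi\,d\mu$ is linear and $\rho$-continuous but need not have a Lions derivative. Minimum principles with Lipschitz coefficients were obtained in finite dimensions in [4, 5], using the Bouleau-Hirsch flow property or Krylov's estimate. Both tools refer to Lebesgue measure.

For a given measure on $\mathbb R^d$, Arroyo-Rabasa, Aussedat and Bouchitté [3], continuing [8, 2], recently showed that convergence in the Kantorovich norm along a vector field is equivalent to differentiability of Lipschitz functions along it. Densities for processes with rough coefficients, or for their finite dimensional projections, are constructed in [14, 11, 6]. Sobolev regularity at almost every time is known for nondegenerate diffusions in $\mathbb R^d$ [7]. Logarithmic derivatives of infinite dimensional laws are studied in [17] under differentiability assumptions on the coefficients. An adapted control, however, need not depend smoothly on the noise. We know of no earlier necessary and sufficient conditions in this setting.

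Section 2 describes the system, and Section 3 gives a criterion for convergence in $\rho$. In Section 4 we verify it under Dini's condition and, for two-sided ellipticity, under the integral condition known from Fernique's theorem on Gaussian processes [13]. Section 5 shows that both conditions are exact for their classes of systems. Section 6 treats the variation norm for additive noise. Necessary conditions of optimality follow in Section 7.

## 2. System model

All Hilbert spaces are real and separable, and $I\equiv[0,T]$. Let $W$ be a cylindrical Wiener process on $H$ relative to a filtration $\mathcal F_t$, with $\mathcal F_t\equiv\mathcal F_0$ for $t<0$. The noise covariance of [1] is absorbed into the diffusion, which takes values in the space $\mathcal L_2(H,X)$ of Hilbert-Schmidt operators. We write $|\cdot|$ for Hilbert norms, including this one.

Let $U$ be a compact metric space and $\mathcal G_t\subset\mathcal F_t$ a subfiltration. A control is a $\mathcal G_t$-progressive process with values in the probability measures on $U$. The counterexamples use $\mathcal G_t=\mathcal F_t$. The system is
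$$dx=Ax\,dt+f(t,x,\mu,u)dt+\sigma(t,x,\mu,u)dW,\quad x(0)=x_0,\quad\mu(t)=\mathcal P(x(t)).\tag{1}$$
Here $A$ generates a $C_0$-semigroup $S$ on $X$, $x_0\in L_2^{\mathcal F_0}(\Omega,X)$, and $\mathcal P$ denotes the law. For any function $F$ on $U$ we put $F(u)\equiv\int_UF(\xi)u(d\xi)$.

Let $\Lambda_2$ be the space of mean square continuous adapted processes with norm $\sup_t(\mathbf E|x(t)|^2)^{1/2}$. Let $L_2^{\mathcal F}(I,X)$ be the space of square integrable progressive processes. We write $x^\varepsilon,\mu^\varepsilon$ for the state and law under $u^\varepsilon\equiv u^o+\varepsilon(u-u^o)$. Limits in $\varepsilon$ are taken as $\varepsilon\downarrow0$.

## 3. Mathematical framework

For a signed measure $m$ of total mass zero with finite first moment, put
$$\|m\|_*\equiv\sup\{m(\varphi):\operatorname{Lip}\varphi\le1\},$$
and let $\mathcal K$ be the completion in this norm. The metric $\rho$ of [1] is defined in the same way, with the constraint $\sup|\varphi(x)|(1+|x|)^{-2}+\operatorname{Lip}\varphi\le1$. Normalizing $\varphi(0)=0$ gives
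$$\tfrac45\|\mu-\mu'\|_*\le\rho(\mu,\mu')\le\|\mu-\mu'\|_*.$$
Also $\|\mathcal P(\eta)-\mathcal P(\eta')\|_*\le\mathbf E|\eta-\eta'|$.

Let $\mathcal D$ consist of the $C_b^\infty$ functions of finitely many continuous linear functionals on $X$. Every 1-Lipschitz function is a pointwise limit of 1-Lipschitz elements of $\mathcal D$. Hence $\|\cdot\|_*$ can be computed on $\mathcal D$.

We call $\eta\in L_1(\Omega,X)$ **regular** if, for every $e$ in some dense subset of $X$,
$$\mathbf E\,\partial_e\varphi_n(\eta)\to0\quad\text{whenever }\varphi_n\in\mathcal D,\ \operatorname{Lip}\varphi_n\le1,\ \|\varphi_n\|_\infty\to0.$$
The next lemma carries part of [3] over to Hilbert space. The functions $\psi_n$ in its proof are a variant of the width functions of Alberti, Csörnyei and Preiss; see [2].

**Lemma 3.1.** *Let $\eta$ be regular.*

(a) *For every $\zeta\in L_1(\Omega,X)$, the quotients $\varepsilon^{-1}(\mathcal P(\eta+\varepsilon\zeta)-\mathcal P(\eta))$ converge in $\mathcal K$. The limit $\nu[\zeta]$ is linear in $\zeta$, and $\|\nu[\zeta]\|_*\le\mathbf E|\zeta|$.*

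(b) *Every Lipschitz map $g$ from $X$ to a Hilbert space is almost surely Gâteaux differentiable at $\eta$.*

**Proof.** (a) Take $\varphi_n$ as in the definition. The set of $\zeta$ with $\mathbf E\langle\nabla\varphi_n(\eta),\zeta\rangle\to0$ is a closed subspace of $L_1(\Omega,X)$. Applying the definition to $\chi\varphi_n$ shows that it contains $\chi(\eta)e$ for $\chi\in\mathcal D$. It therefore contains all integrable functions of $\eta$ and, by conditioning, all $\zeta$.

Let $\zeta=\sum_j1_{E_j}e_j$ be simple, with disjoint $E_j$. For 1-Lipschitz $\varphi\in\mathcal D$ put $\varphi^j\equiv\int_0^1\varphi(\cdot+s\varepsilon e_j)ds-\varphi$. Then
$$\varepsilon^{-1}\mathbf E[\varphi(\eta+\varepsilon\zeta)-\varphi(\eta)]-\mathbf E\langle\nabla\varphi(\eta),\zeta\rangle=\sum_j\mathbf E[1_{E_j}\partial_{e_j}\varphi^j(\eta)].$$
Since $\operatorname{Lip}\varphi^j\le2$ and $\|\varphi^j\|_\infty\le\varepsilon|e_j|$, this tends to zero uniformly in $\varphi$. The left side is 2-Lipschitz in $\zeta\in L_1$, so the same holds for every $\zeta$. This proves (a).

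(b) Fix $e\in X$ and put $\Delta_r\varphi\equiv(\varphi(\cdot+re)-\varphi)/r$. For real Lipschitz $\varphi$, part (a) shows that $\Delta_r\varphi(\eta)$ has a weak star limit $D_e\varphi\in L_\infty(\Omega)$ as $r\downarrow0$, with $\mathbf E[1_ED_e\varphi]=\nu[1_Ee](\varphi)$. This limit is linear in $e$. Elements of $\mathcal K$ are norm limits of measures, so $D_e\psi_n\to0$ weak star whenever the $\psi_n$ are equi-Lipschitz and tend to zero pointwise.

Assume $\operatorname{Lip}g\le1$ and fix $\kappa>0$. Let $K$ be a compact subset of the Borel set where $\limsup_{r,r'\downarrow0}|\Delta_rg-\Delta_{r'}g|>2\kappa$. Put $\chi_n\equiv(1-n\operatorname{dist}(\cdot,K))^+$ and
$$\psi_n(y)\equiv\sup_\gamma\int_0^\infty\exp(-s)\big[\chi_n(\gamma(s))-\kappa^{-1}|\gamma'(s)-e|\big]ds,$$
where $\gamma$ ranges over Lipschitz curves starting at $y$. Then $0\le\psi_n\le1$. Modifying curves on a short initial interval gives $\operatorname{Lip}\psi_n\le1/\kappa$. Starting along the segment $y+se$ gives $\limsup_{r\downarrow0}\Delta_r\psi_n\le\psi_n-1$ on $K$. Hence
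$$D_e\psi_n\le\psi_n(\eta)-1\quad\text{on }\{\eta\in K\}.\tag{2}$$

We claim that $\psi_n(y)\to0$. The sequence decreases, and nearly optimal curves $\gamma_n$ have locally bounded variation, uniformly in $n$. By Helly's theorem a subsequence converges weakly, at every $s$, to a curve $\gamma$ of locally bounded variation. Compactness of $K$ gives $\limsup\chi_n(\gamma_n(s))\le1_K(\gamma(s))$. By Fatou's lemma and lower semicontinuity of the variation,
$$\lim\psi_n(y)\le\int_0^\infty\exp(-s)\big[1_K(\gamma(s))-\kappa^{-1}|\gamma'(s)-e|\big]ds.$$
Both $\gamma$ and $g\circ\gamma$ are differentiable at almost every $s$. At such $s$, $g$ has a derivative at $\gamma(s)$ in the direction $\gamma'(s)$, so $\gamma(s)\in K$ forces $|\gamma'(s)-e|>\kappa$. The integrand is thus nonpositive, which proves the claim.

Now (2) gives $P(\eta\in K)=0$. Since $K$ and $\kappa$ are arbitrary, $\Delta_rg(\eta)$ converges almost surely. The coordinates of the limit are $D_eg_i$, so it is linear in $e$. Let $e$ run through a countable dense rational subspace and use the Lipschitz bound to obtain (b). ■

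## 4. Basic assumptions and differentiability in the metric $\rho$

A Hilbert space valued function $F$ is of **class (D)** if $F(t,0,\delta_0,\xi)$ is bounded and
$$F(t,x,\mu,\xi)=\bar F(t,g(t,x),\mu,\xi),$$
where $g,\bar F$ are Borel maps with the following properties.

- The map $g(t,\cdot)$ is Lipschitz from $X$ to a Hilbert space $Z$, uniformly in $t$.
- The map $\bar F$ is continuous in $\xi$, and Lipschitz in $(y,\mu)$ for $|\cdot|_Z$ and $\rho$, uniformly in $(t,\xi)$.
- At each point there is a bounded linear map $D\bar F$ on $Z\times\mathcal K$ such that $D\bar F(y',\mu'-\mu)$ is the right derivative at zero of $\varepsilon\mapsto\bar F(t,y+\varepsilon y',\mu+\varepsilon(\mu'-\mu),\xi)$.

Laws are understood to have second moments. Assumptions (A2)–(A4) of [1] give class (D) with $g(t,x)=x$. Another example is $F_0(x)+\int F_1d\mu+\xi F_2(x)$, with $U\subset\mathbb R$ and arbitrary Lipschitz $F_i$.

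Throughout, $f$ and $\sigma$ are of class (D). By the contraction principle, (1) has a unique mild solution in $\Lambda_2$.

Fix a control $u^o$ and write $\sigma(t)\equiv\sigma(t,x^o(t),\mu^o(t),u_t^o)$. We use two nondegeneracy assumptions.

**(N1):** For each $e$ in a subset of $D(A)$ dense in $X$, there is a bounded progressive process $h$ with $\sigma(t)h(t)=e$.

**(N2):** There are an injective positive nuclear operator $Q$ and a constant $C_0\ge1$ with
$$Q\le\sigma(t)\sigma(t)^*\le C_0Q,\qquad S(t)QS(t)^*\le C_0Q,\qquad t\in I.$$

A **modulus** is a continuous increasing function $\omega$ with $\omega(0)=0$ and $\omega^2$ concave. We say that $u^o$ has modulus $\omega$ if, for some $C$ and all $0<\delta<T$,
$$\mathbf E\int_\delta^T|\sigma(t,x^o(t),\mu^o(t),u^o_t-u^o_{t-\delta})|^2dt\le C\omega(\delta)^2.\tag{3}$$
The metric on controls in [1, Section 5] is built from quantities of this type. The two conditions on $\omega$ are
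$$\int_0^{1/2}\frac{\omega(\delta)}{\delta}\,d\delta<\infty,\tag{4}$$
$$\int_0^{1/2}\frac{\omega(\delta)}{\delta\sqrt{\log(1/\delta)}}\,d\delta<\infty.\tag{5}$$
For $\omega(\delta)=|\log\delta|^{-p}$ near zero, they mean $p>1$ and $p>1/2$ respectively.

**Theorem 4.1.** *The random variable $x^o(t)$ is regular*

(a) *for every $t>0$, if (N1) holds and $\sigma$ does not depend on the control;*

(b) *for almost every $t$, if (N1) holds and $u^o$ has a modulus satisfying (4);*

(c) *for almost every $t$, if (N2) holds and $u^o$ has a modulus satisfying (5).*

**Proof.** Write $x\equiv x^o$. We have $\mathbf E|x(s)-S(\delta)x(s-\delta)|^2\le C\delta$. Compare $\sigma(s)$ with the $\mathcal F_{s-\delta}$-measurable operator $\sigma(s,S(\delta)x(s-\delta),\mu^o(s),u^o_{s-\delta})$. Since $\delta\le C\omega(\delta)^2$, (3) gives
$$\int_0^T\mathbf E\big|\sigma(s)-\mathbf E[\sigma(s)|\mathcal F_{s-\delta}]\big|^2ds\le C\omega(\delta)^2.\tag{6}$$

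Fix $t>0$ and $\theta\in(0,1)$. For $\tau_k\equiv\theta^k<t$ put $t_k\equiv t-\tau_k$ and $\mathbf E_k\equiv\mathbf E[\cdot|\mathcal F_{t_k}]$. Given $e$ and a 1-Lipschitz $\varphi\in\mathcal D$, we shall construct numbers $a_k\to\mathbf E\partial_e\varphi(x(t))$ such that
$$|a_{k+1}-a_k|\le Cc_k,\qquad|a_k|\le Cc_k+C\tau_k^{-1/2}\|\varphi\|_\infty.\tag{7}$$
Here $C$ is independent of $\varphi$ and $k$, and $c_k=c_k(t)$ is independent of $\varphi$ and $e$. If $\sum c_k(t)<\infty$, summing (7) from a large index shows that $x(t)$ is regular.

*Cases (a) and (b).* We freeze the coefficients as in Fournier and Printems [14], at every scale. Take $e,h$ from (N1) and put
$$\eta_k\equiv S(\tau_k)x(t_k)+\int_{t_k}^tS(t-s)\mathbf E_k\sigma(s)\,dW,\qquad\Theta_k\equiv\frac1{\tau_k}\int_{t_k}^t\langle\mathbf E_kh(s),dW\rangle,$$
$$q_k^2\equiv\tau_k+\frac1{\tau_k}\int_{t_k}^t\mathbf E|\sigma(s)-\mathbf E_k\sigma(s)|^2ds,\qquad a_k\equiv\mathbf E\partial_e\varphi(\eta_k).$$
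Then $\mathbf E|\eta_k-x(t)|^2\le C\tau_kq_k^2$ and $\mathbf E\Theta_k^2\le C/\tau_k$. For $j\in\{k-1,k\}$, the pair $(\eta_j,\Theta_k)$ is Gaussian given $\mathcal F_{t_k}$. Integration by parts yields
$$\mathbf E[\varphi(\eta_j)\Theta_k]=\mathbf E\Big\langle\nabla\varphi(\eta_j),\frac1{\tau_k}\int_{t_k}^tS(t-s)(\mathbf E_j\sigma)(\mathbf E_kh)\,ds\Big\rangle.$$
Now $(\mathbf E_j\sigma)(\mathbf E_kh)=e+\mathbf E_k[(\mathbf E_j\sigma-\sigma)h]$, and $|S(r)e-e|\le Cr$. So the right side differs from $a_j$ by at most $Cq_j$. Comparing the two values of $j$ gives (7) with $c_k=q_k+q_{k+1}$.

In case (a), $q_k^2\le C\tau_k$ for every $t$. In case (b), (6) gives $\int_{\tau_k}^Tq_k^2dt\le C\omega(\tau_k)^2$. Thus $\sum q_k<\infty$ almost everywhere by (4).

*Case (c), Step 1.* Here we freeze only the total covariance. Completing a martingale to an exact Gaussian is an idea used by Eldan, Mikulincer and Zhai [12]. Put
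$$Q_k\equiv\int_0^{\tau_k}S(r)QS(r)^*dr,\qquad\Gamma(r,r')\equiv\int_r^{r'}S(t-s)\sigma\sigma^*(s)S(t-s)^*ds,$$
$$R_k\equiv\mathbf E_k\Gamma(t_k,t),\qquad R_k'\equiv R_k-\Gamma(t_k,t_{k+1}).$$
By (N2), $S(r)QS(r)^*\le C_0S(r')QS(r')^*$ for $r'\le r$. Choose $\theta$ with $C_0^2(\theta^{-1}-1)\le1/2$. Then
$$\Gamma(t_k,t_{k+1})\le C_0(Q_k-Q_{k+1})\le Q_{k+1}/2.$$
Since $R_k\ge Q_k$, both $R_k'$ and $R_{k+1}$ dominate $Q_k/2$. Moreover, $T_k(r)\equiv Q_k^{-1/2}S(r)Q^{1/2}$ satisfies
$$\|T_k(r)\|^2\le C_0/r\quad(0<r\le\tau_k),\qquad\int_0^{\tau_k}T_kT_k^*\,dr\le\mathrm{Id}.\tag{8}$$

The space $D(A)\cap\operatorname{Ran}Q^{1/2}$ is dense, since it contains the vectors $\delta^{-1}\int_0^\delta S(r)Q^{1/2}y\,dr$. Take $e$ in it. Let $N_R$ denote convolution with the centered Gaussian measure of covariance $R$, and put
$$a_k\equiv\mathbf E\,N_{R_k}\partial_e\varphi(S(\tau_k)x(t_k)).$$
By the finite dimensional Itô formula,
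$$N_{R_k-\Gamma(t_k,s)}\partial_e\varphi\Big(S(\tau_k)x(t_k)+\int_{t_k}^sS(t-r)\sigma\,dW\Big)$$
is a martingale on $[t_k,t_{k+1}]$. Hence $a_k=\mathbf EN_{R_k'}\partial_e\varphi(y_k)$, where $y_k$ differs from $S(\tau_{k+1})x(t_{k+1})$ only by a drift integral of mean norm $O(\tau_k)$.

*Step 2.* On the closed convex set $\{\sigma:\sigma\sigma^*\le C_0Q\}$, let $m(\sigma)$ be the solution of
$$\sigma\sigma^*=Q^{1/2}m+m^*Q^{1/2}$$
with least Hilbert-Schmidt norm. It depends linearly on the left side. For the left side $\sigma\sigma^*-\sigma'\sigma'^*$, one solution is $\frac12Q^{-1/2}(\sigma+\sigma')(\sigma-\sigma')^*$. Thus $m$ is well defined and Lipschitz, and $m(s)\equiv m(\sigma(s))$ also satisfies (6). We have
$$R_{k+1}-R_k'=(\mathbf E_{k+1}-\mathbf E_k)\Gamma(t_k,t)=Q_k^{1/2}K_k+K_k^*Q_k^{1/2},$$
where
$$K_k\equiv\int_{t_k}^tT_k(t-s)\,[(\mathbf E_{k+1}-\mathbf E_k)m(s)]\,S(t-s)^*ds.\tag{9}$$

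Replace $e$ in $a_k$ and $a_{k+1}$ by $e_k\equiv\tau_k^{-1}\int_0^{\tau_k}S(r)e\,dr$, at a cost $O(\tau_k)$. By (8), $|Q_k^{-1/2}e_k|\le C\tau_k^{-1/2}$. Gaussian integration by parts shows that $\chi\equiv N_{Q_k/4}\partial_{e_k}\varphi$ satisfies
$$\|\chi\|_\infty\le C\tau_k^{-1/2}\|\varphi\|_\infty,\qquad\operatorname{Lip}\chi\le C\tau_k^{-1/2}.$$
A second integration by parts and Bessel's inequality give the Hilbert-Schmidt bound $|(\nabla^2N_{Q_k/4}\chi)Q_k^{1/2}|\le2\operatorname{Lip}\chi$. For $R\ge Q_k/2$ these three bounds pass to
$$N_R\partial_{e_k}\varphi=N_{R-Q_k/2}N_{Q_k/4}\chi.$$
Its derivative along the segment from $R_k'$ to $R_{k+1}$ is $\frac12\operatorname{Tr}[(R_{k+1}-R_k')\nabla^2N_R\partial_{e_k}\varphi]$, which is bounded by $C\tau_k^{-1/2}|K_k|$. So (7) holds with
$$c_k=\tau_k^{1/2}+\tau_k^{-1/2}\mathbf E|K_k|.$$

*Step 3.* Put
$$n_j(s)\equiv\mathbf E[m(s)|\mathcal F_{s-\tau_{j+1}}]-\mathbf E[m(s)|\mathcal F_{s-\tau_j}],\qquad d_j^2\equiv\mathbf E\int_I|n_j|^2ds.$$
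By orthogonality and (6), $\sum_{j\ge k}d_j^2\le C\omega(\tau_k)^2$. The Cauchy-Schwarz inequality on dyadic blocks and (5) give
$$\sum_{j\ge1}d_j\le C\sum_{n\ge0}2^{n/2}\omega(\theta^{2^n})<\infty.$$

Let $K_{kj}$ be (9) with $n_j$ in place of $m$. For $s\le t$, $\mathbf E[m(s)|\mathcal F_{s-\tau_k}]$ is $\mathcal F_{t_k}$-measurable, so $K_k=\sum_{j\ge k}K_{kj}$. We claim that
$$\mathbf E|K_{kj}|^2\le C\frac{\tau_j}{\tau_k}\int_{t_k}^t\mathbf E|n_j(s)|^2ds.\tag{10}$$
For $j=k,k+1$ this follows from the second inequality in (8).

For $j\ge k+2$ the integrand of $K_{kj}$ vanishes unless $s<t_{k+1}+\tau_j$. There $t-s\ge\tau_{k+1}-\tau_{k+2}$, so $\|T_k(t-s)\|^2\le C/\tau_k$. The integrand is $\mathcal F_s$-measurable and has mean zero given $\mathcal F_{s-\tau_j}$. Its values at times more than $\tau_j$ apart are therefore orthogonal, and (10) follows.

Integrating (10) in $t$, we obtain
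$$\sum_k\int_{\tau_k}^T\tau_k^{-1/2}\mathbf E|K_k|\,dt\le C\sum_k\sum_{j\ge k}\theta^{(j-k)/2}d_j<\infty.$$
Hence $\sum c_k(t)<\infty$ almost everywhere. ■

We can now linearize (1). Suppose $x^o(t)$ is regular, and let $\nu_t[\cdot]$ be the map from Lemma 3.1. For $F$ of class (D) and $\zeta\in L_2^{\mathcal F_t}(\Omega,X)$, put
$$F'(t)\zeta\equiv\int_UD\bar F\big(Dg(t,x^o(t))\zeta,\nu_t[\zeta]\big)u_t^o(d\xi),\qquad\delta F(t)\equiv F(t,x^o(t),\mu^o(t),u_t-u_t^o).$$
Here $D\bar F$ is evaluated at $(t,g(t,x^o(t)),\mu^o(t),\xi)$.

**Theorem 4.2.** *Assume one of the three cases of Theorem 4.1, and let $u$ be any control. Then $(x^\varepsilon-x^o)/\varepsilon$ converges in $\Lambda_2$ to the mild solution of*
$$dz=(Az+f'z+\delta f)dt+(\sigma'z+\delta\sigma)dW,\qquad z(0)=0.\tag{11}$$
*Further, $\nu^\varepsilon(t)\to\nu_t[z(t)]$ in $\mathcal K$, for every $t>0$ in case (a) and for almost every $t$ in cases (b) and (c).*

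**Proof.** Suppose $(y_\varepsilon-y)/\varepsilon\to y'$ in $Z$ and $(\mu_\varepsilon-\mu)/\varepsilon\to\nu$ in $\mathcal K$. For fixed small $\varepsilon'$, replace $\mu_\varepsilon$ by the convex combination $\mu+(\varepsilon/\varepsilon')(\mu_{\varepsilon'}-\mu)$. By the Lipschitz property, this changes the difference quotient of $\bar F$ by an amount that vanishes as $\varepsilon\downarrow0$ and then $\varepsilon'\downarrow0$. Hence that quotient converges to $D\bar F(y',\nu)$.

Lemma 3.1 and dominated convergence now give, in mean square,
$$\varepsilon^{-1}\big[F(t,x^o+\varepsilon\zeta,\mathcal P(x^o+\varepsilon\zeta),u^\varepsilon_t)-F(t,x^o,\mu^o,u^o_t)\big]\to F'(t)\zeta+\delta F(t).\tag{12}$$
In particular, the operators $F'(t)$ are uniformly bounded and preserve progressive measurability. So (11) has a unique solution.

Take $\zeta=z(t)$. By dominated convergence, (12) holds in $L_2^{\mathcal F}$ as well. The Lipschitz bounds then show that $r^\varepsilon\equiv(x^\varepsilon-x^o)/\varepsilon-z$ satisfies
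$$\mathbf E|r^\varepsilon(t)|^2\le C\int_0^t\mathbf E|r^\varepsilon(s)|^2ds+o(1)$$
uniformly in $t$. Gronwall's inequality gives the first assertion, and Lemma 3.1(a) gives the second. ■

## 5. Sharpness of the two integral conditions

In the examples below, the control stores information about one coordinate in the remaining coordinates, at many scales simultaneously.

**Theorem 5.1.** *Let $\omega$ be a modulus violating (4). Then there is a system on an infinite dimensional $X$ with the following properties. Its coefficients are affine in $\xi$ and independent of $(t,x,\mu)$, and (N1) holds for every control. There are controls $u^o,u$ with modulus $\omega$ such that $\nu^\varepsilon(t)$ fails to converge in $\mathcal K$ for every $t>0$.*

*If $\omega$ violates (5), the same holds with (N2) in place of (N1).*

**Proof.** *Step 1: parameters.* Let $\alpha=1$ in the first case and $\alpha=1/2$ in the second. Put $\delta_n\equiv4^{-2^{n+2}}$ and $a_n\equiv\omega(\delta_n)-\omega(\delta_{n+1})$. The hypothesis gives $\sum2^{\alpha n}\omega(\delta_n)=\infty$, and hence $\sum2^{\alpha n}a_n=\infty$. Replace $a_n$ by $\min(a_n,2^{-\alpha n})$, and discard all $n$ with $a_n<4^{-n}$. The series still diverges.

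For the remaining $n$, let $B_n\equiv\{k:2^{n+1}\le k<3\cdot2^n\}$, and put $\epsilon_k\equiv2^{(\alpha-1)n}a_n$ for $k\in B_n$. Below, $j$ and $k$ range over $\bigcup B_n$. We have $\sum_{B_n}\epsilon_k\le1$ and $\sum_k\epsilon_k=\infty$. The gaps between the blocks and the bound $\epsilon_k\ge8^{-n}$ give
$$\sum_{j\ge k}\epsilon_j2^{-j}\le3\epsilon_k2^{-k}\quad\text{for large }k.\tag{13}$$

The state space is $X=\mathbb Re_0\oplus Y$, with $Ae_0=0$ and $f(\xi)=\xi_0e_0$, $\xi_0\in[0,1]$. The first coordinate is driven by a standard Brownian motion $\beta$. Both controls are ordinary $U$-valued controls. They differ only in that $\xi_0=0$ under $u^o$ and $\xi_0=1$ under $u$. Thus $x^o=(\beta,y)$ and $x^\varepsilon(t)=x^o(t)+\varepsilon te_0$. All noises below are independent.

At the times $r\in4^{-k}\mathbb N_0$ define the signs $s_k(r)\equiv\operatorname{sign}\cos(2^k\beta(r))$. Given $t>0$ and large $k$, let $t_k$ be the grid point with $4^{-k}\le t-t_k<2\cdot4^{-k}$. We construct $y$ with the following property.

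**(P)** For each $t>0$ there are events $\Omega_k$ with $\sum P(\Omega_k^c)<\infty$ such that two outcomes in $\Omega_k$ with different $s_k(t_k)$ have values of $y(t)$ at distance at least $\epsilon_k2^{-k}/5$.

*Step 2: the first system.* Take $A=0$. For fixed $n$, let $\mathfrak h_i$ be the list of all $s_k(r)$ with $k\in B_n$ and $r\le i\delta_n$. Let $Y_n$ have an orthonormal basis $e_{i,\mathfrak h}$, indexed by $i\le T/\delta_n$ and the possible lists. It is finite dimensional. In $Y\equiv\bigoplus Y_n$ put
$$dy_n=a_n\xi_n\,d\beta_n+d\tilde W_n,\qquad y_n(0)=0.$$
Here $\xi_n$ lies in the unit ball of $Y_n$, $\beta_n$ is a scalar Brownian motion, and $\tilde W_n$ has invertible covariance on $Y_n$ with trace $a_n^2\delta_n$. The terms $\tilde W_n$ ensure (N1). Choose $\xi_n=e_{i,\mathfrak h_i}$ on $[i\delta_n,(i+1)\delta_n)$.

For $k\in B_n$, let $\Omega_k$ be the event that $|\tilde W_n(t)|\le a_n2^{-k}/4$ and that the squared increments of $\beta_n$ over the $\delta_n$-grid in $[t_k,t_k+4^{-k}]$ sum to at least $4^{-k}/2$. Chebyshev's inequality gives $P(\Omega_k^c)\le C4^k\delta_n$, which is summable.

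If $s_k(t_k)$ differs for two outcomes, then all later lists differ. The corresponding increments are therefore placed in orthogonal directions. On $\Omega_k$ the distance is at least $(2^{-1/2}-\frac12)a_n2^{-k}$, which proves (P).

*Step 3: the second system.* For each $k$ take two copies of $\mathbb R^{D_k}$, one for the even grid points of level $k$ and one for the odd. Let $Y$ be the sum of all these copies. In each copy put
$$dy=-4^ky\,dt+\epsilon_kD_k^{-1/2}(2+\xi)\,dW,\qquad y(0)=0,$$
with its own control $\xi\in[-1,1]$. Since $\sum\epsilon_k^2=\sum a_n^2<\infty$, (N2) holds with a diagonal $Q$ and $C_0=9$. Start with $\xi=1$. At each grid point $r$ of the appropriate parity, set $\xi=s_k(r)$ and keep it for time $2\cdot4^{-k}$.

Consider the copy belonging to $t_k$. Given $\beta$, its coordinates at time $t$ are independent, identically distributed centered Gaussians. Their total variance, divided by $\epsilon_k^24^{-k}$, is at least $\frac92(1-\exp(-2))>3.8$ if $s_k(t_k)=1$. It is at most $\frac12(1+8\exp(-2))<1.1$ otherwise. With $D_k=2^k$, Chebyshev's inequality for the squared norm gives (P).

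*Step 4: the modulus.* In both systems $U$ is a compact product and $\sigma$ is continuous on it. The part of $\sigma$ belonging to $B_n$ has norm $O(a_n)$ and is constant on the intervals of the $\delta_n$-grid. So the left side of (3) is at most
$$C\sum_na_n^2\min(1,\delta/\delta_n).$$
The terms with $\delta_n\le\delta$ sum to at most $\omega(\delta)^2$, by the definition of $a_n$. Each remaining term is at most $\omega(\delta)^2$ by concavity. These terms increase at least geometrically, because $4^{-n}\le a_n\le1$. This proves (3).

*Step 5: failure of convergence.* Fix $t>0$. Choose a finite union $B$ of blocks with $\min B$ arbitrarily large and $\Sigma\equiv\sum_B\epsilon_k\in[1,2]$. We may assume that $\Omega'\equiv\bigcap_B\Omega_k$ has probability at least $24/25$. On $\Omega'$, (P) makes each $s_k(t_k)$ a function $\hat s_k$ of $y(t)$. On $\mathbb R\times y(t)(\Omega')$ define
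$$\varphi(a,y)\equiv\sum_{k\in B}\epsilon_k2^{-k}\hat s_k(y)\sin(2^ka).$$
Apply (13) and (P) at the first level where two sign sequences differ. This gives
$$|\varphi(a,y)-\varphi(a',y')|\le\Sigma|a-a'|+30|y-y'|.$$
By McShane's theorem and truncation, extend $\varphi$ to $X$ with this inequality and with $\|\varphi\|_\infty\le2^{1-\min B}$.

By independence of Brownian increments,
$$\mathbf E[s_k(t_k)\cos(2^k\beta(t))]\ge\exp(-1)\,\mathbf E|\cos(2^k\beta(t_k))|\ge\tfrac12\exp(-1).$$
Consequently
$$\liminf_{\varepsilon\downarrow0}\nu^\varepsilon(t)(\varphi)\ge t\Sigma\big(\tfrac12\exp(-1)-\tfrac2{25}\big)\ge t/10.$$
For fixed $\varepsilon'$, however, $|\nu^{\varepsilon'}(t)(\varphi)|\le2\|\varphi\|_\infty/\varepsilon'$ is arbitrarily small when $\min B$ is large. Since $\operatorname{Lip}\varphi\le32$, the family $\nu^\varepsilon(t)$ is not Cauchy in $\mathcal K$. ■

## 6. Differentiability in the variation norm

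In this section the noise is additive. Let $0\ne G\in\mathcal L(H,X)$ satisfy $\int_I|S(t)G|^2dt<\infty$, and let $G^{-1}$ be its pseudoinverse. Let $V$ be a Hilbert space continuously embedded in $X$. For $b\in L_2^{\mathcal F}(I,V)$, let $x^b$ be the mild solution of
$$dx=(Ax+b)dt+G\,dW,\qquad x(0)=x_0.$$

We use the following consequence of Davie's estimate [10, Proposition 2.1]. If $\beta$ is a real Brownian motion and $\psi(t,a)$ is bounded and Borel, with a bounded continuous derivative in $a$, then
$$\mathbf E\Big(\int_0^T\partial_a\psi(t,\beta(t))dt\Big)^2\le CT\|\psi\|_\infty^2.\tag{14}$$
Our reduction to this one dimensional estimate is in the spirit of Krylov and Priola [16].

**Theorem 6.1.** *Suppose that*
$$S(t)V\subset\operatorname{Ran}G\ \text{ for all }t\in I,\qquad\sup_{t\in I}\|G^{-1}S(t)\|_{\mathcal L(V,H)}<\infty.\tag{15}$$
*Let $b^\varepsilon$, $0\le\varepsilon\le1$, be progressive and bounded in $L_4(\Omega,L_2(I,V))$. Suppose $v^\varepsilon\equiv(b^\varepsilon-b^0)/\varepsilon$ converges in $L_2^{\mathcal F}(I,V)$. Then there are finite signed measures $\nu(t)$ such that the difference quotients of the laws of $x^{b^\varepsilon}$ satisfy*
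$$\int_I\|\nu^\varepsilon(t)-\nu(t)\|_{\rm var}\,dt\to0.\tag{16}$$

**Proof.** *Step 1.* Let $P_t$ be the transition semigroup for $b=0$. Suppose $S(s)y=Gh(s)$ with $|h|\le M$ on $[0,\delta]$. Then $S(\delta)y=\delta^{-1}\int_0^\delta S(\delta-s)Gh(s)ds$. The Cameron-Martin formula gives
$$|P_\delta F(x+y)-P_\delta F(x)|\le M\delta^{-1/2}\|F\|_\infty\tag{17}$$
for bounded Borel $F$, scalar or Hilbert space valued.

Let $\varphi(t,x)$ be a $C_b^\infty$ function of $t$ and finitely many coordinates, with $|\varphi|\le1$. Such functions determine the variation norm on $I\times X$. All constants below are independent of $\varphi$. Put $w(s,\cdot)\equiv\int_s^TP_{t-s}\varphi(t,\cdot)dt$. Apply Itô's formula to $P_{t-s}\varphi(t,\cdot)(x^b(s))$, which is a function of a finite dimensional projection of $S(t-s)x^b(s)$. This gives
$$\mathbf E\int_I\varphi(t,x^b)dt=\mathbf Ew(0,x_0)+\mathbf E\int_I\langle\nabla w(s,x^b),b\rangle ds.$$
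With $z(s)\equiv\int_0^sS(s-r)v(r)dr$, the derivative of this expression in the direction $v$ is
$$L_{b,v}(\varphi)=\mathbf E\int_I\big[\langle\nabla w(s,x^b),v\rangle+\langle G^*\nabla^2w(s,x^b)z,G^{-1}b\rangle\big]ds.\tag{18}$$
By (17), the first term of the integrand is bounded by $C|v|_V$.

*Step 2.* Fix $r\in I$ and $y\in V$. Put $\zeta(s)\equiv S(s-r)y=Gh(s)$, with $y$ normalized so that $|h|\le1$. Let $Z(s,x)\equiv G^*\nabla^2w(s,x)\zeta(s)$.

Start the equation with $b=0$ from any point at a time $r'\ge r$, and put $\Xi\equiv\int_{r'}^T\partial_{\zeta(t)}\varphi(t,x(t))dt$. Since $S(t-s)\zeta(s)=\zeta(t)$, the same Itô formula gives
$$\Xi-\mathbf E\Xi=\int_{r'}^T\langle Z(s,x(s)),dW\rangle.$$
In law we may write $dW=h\,d\beta+(\mathrm{Id}-h\otimes h)^{1/2}dW'$, with $\beta,W'$ independent and $\beta(r')=0$. Then $x(t)=x'(t)+\beta(t)\zeta(t)$, with $x'$ independent of $\beta$. Conditioning on $x'$ and using (14), we get
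$$\mathbf E\int_{r'}^T|Z|^2ds\le\mathbf E\Xi^2\le C.$$

This bound is uniform in the starting time and point. Khasminskii's lemma therefore gives $\mathbf E\exp(c\int_r^T|Z|^2ds)\le2$ for some $c>0$. Given $\mathcal F_r$, the relative entropy of the law of $x^b$ on $[r,T]$ with respect to the driftless law is at most $\frac12\mathbf E[\int_I|G^{-1}b|^2ds|\mathcal F_r]$, by Girsanov's theorem. The entropy inequality and homogeneity in $y$ yield
$$\mathbf E\Big[\int_r^T|Z(s,x^b)|^2ds\Big|\mathcal F_r\Big]\le C|y|_V^2\Big(1+\mathbf E\Big[\int_I|b|_V^2ds\Big|\mathcal F_r\Big]\Big).\tag{19}$$
This also holds for $\mathcal F_r$-measurable $y$. Take $y=v(r)$, use the conditional Cauchy-Schwarz inequality, and integrate in $r$. We obtain
$$|L_{b,v}(\varphi)|\le C\big(1+\|b\|_{L_4(\Omega,L_2(I,V))}^2\big)\|v\|_{L_2^{\mathcal F}(I,V)}.\tag{20}$$

*Step 3.* We have
$$\int_I\nu^\varepsilon(t)(\varphi)dt=\int_0^1L_{b^0+\theta(b^\varepsilon-b^0),v^\varepsilon}(\varphi)\,d\theta.$$
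By (20), it suffices to show that $L_{b',v}(\varphi)\to L_{b,v}(\varphi)$, uniformly in $\varphi$, as $b'\to b$ in $L_2^{\mathcal F}(I,V)$, for $v$ in a total set. Indeed, the measures $dt\,\nu^\varepsilon(t)$ are then Cauchy in variation, and disintegrating their limit gives (16).

Take $v=1_E\bar v$, where $E\in\mathcal F_r$ and $\bar v$ is bounded, deterministic and zero before $r$. By (18) and (19),
$$L_{b',v}(\varphi)=\mathbf E\int_I\langle F(s,x^{b'}(s)),c(s)\rangle ds+O(\|b'-b\|),\qquad c\equiv1_{E\times(r,T]}(1,G^{-1}b).$$
Here $F$ is a deterministic function with values in $\mathbb R\times H$, and $\mathbf E\int_I|F(s,x^{b'})|^2ds\le C$.

This bound allows two reductions, with uniformly small errors. First, replace $c$ by a bounded process such that $c(s)$ is $\mathcal F_{s-\delta_0}$-measurable and vanishes for $s<\delta_0$, for some $\delta_0>0$. Second, truncate $F$ at a fixed level.

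For $\delta<\delta_0$, replace $F(s,x^{b'}(s))$ by $P_\delta F(s,\cdot)(x^{b'}(s-\delta))$. By the entropy bound on $[s-\delta,s]$ and Pinsker's inequality, the integrated error is $O(\sqrt\delta)$. By (17), the resulting expressions for $b'$ and $b$ differ by $O(\delta^{-1/2}\|b'-b\|)$. Let $b'\to b$ and then $\delta\downarrow0$. ■

A single scalar control is enough to show the necessity of a range condition.

**Theorem 6.2.** *Let $0\ne p\in X$, $U=[-1,1]$, and*
$$dx=(Ax+u_tp)dt+G\,dW.$$
*Put $z(t)\equiv\int_0^tS(s)p\,ds$. Let $I_0$ be the set of $t$ such that $z(t)\ne0$ and at least one of $p,z(t)$ lies outside $\operatorname{Ran}G$. Then there are adapted controls $u^o,u$ with $\|\nu^\varepsilon(t)\|_{\rm var}\to\infty$ for almost every $t\in I_0$.*

**Proof.** Let $\mathcal V$ be the set of progressive real processes bounded by $1/2$. It is complete in the $L_2$ metric. For $v\in\mathcal V$ with state $x$, put
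$$N(t,v)\equiv\sup_{y\in X}|\langle y,z(t)\rangle\,\mathbf E\cos\langle y,x(t)\rangle|.$$
Take $u^o=v$ and $u=v+1/2$. Testing with $\sin\langle y,\cdot\rangle$ gives $\liminf\|\nu^\varepsilon(t)\|_{\rm var}\ge N(t,v)/2$. Since $N$ is lower semicontinuous, the sets
$$\mathcal V_M\equiv\{v:\operatorname{meas}\{t\in I_0:N(t,v)\le M\}\ge1/M\},\qquad M\in\mathbb N,$$
are closed. By Baire's theorem it suffices to show that they have empty interior.

For $t\in I_0$, the ratio
$$|\langle y,p\rangle\langle y,z(t)\rangle|/|G^*y|^2,\qquad y\in D(A^*),\ G^*y\ne0,\tag{21}$$
is unbounded. Otherwise density and polarization would give
$$|\langle y,p\rangle\langle y',z(t)\rangle+\langle y',p\rangle\langle y,z(t)\rangle|\le C|G^*y||G^*y'|$$
for all $y,y'$. Then every vector $\langle y',z(t)\rangle p+\langle y',p\rangle z(t)$ would lie in $\operatorname{Ran}G$. These vectors span the same space as $p$ and $z(t)$, a contradiction.

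Fix $v\in\mathcal V$ and $0<\kappa<1/2$. By continuity of $z$, finitely many disjoint intervals cover $I_0$ up to measure $1/(2M)$ and have the following property: on each of them, one vector $y$ makes (21) larger than $2M/\kappa$. On each interval use the Lipschitz feedback
$$v^\lambda\equiv(1-2\kappa)v+\kappa\sin(\lambda Y),\qquad Y\equiv\langle y,x\rangle,$$
and put $v^\lambda=v$ elsewhere. Then $v^\lambda\in\mathcal V$ and $|v^\lambda-v|\le2\kappa$.

Put $\gamma\equiv\langle y,p\rangle$ and $a\equiv\langle A^*y,x\rangle+(1-2\kappa)\gamma v$. By Itô's formula, $m\equiv\lambda\mathbf E\cos\lambda Y$ satisfies
$$m'=-\lambda^2\big(\tfrac12|G^*y|^2m+c_\lambda\big),\qquad c_\lambda\equiv\mathbf E[(a+\kappa\gamma\sin\lambda Y)\sin\lambda Y].\tag{22}$$

Let $\delta\equiv\lambda^{-3/2}$ and $\lambda\to\infty$. Up to an error $O(\lambda\delta)$ in $L_2(\Omega)$, the increment $\lambda(Y(t)-Y(t-\delta))$ is a Gaussian independent of $\mathcal F_{t-\delta}$, and its variance tends to infinity. Also, $a(t)$ differs by $o(1)$ in $L_2(dt\,dP)$ from the $\mathcal F_{t-\delta}$-measurable variable
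$$\langle A^*y,S(\delta)x(t-\delta)\rangle+(1-2\kappa)\gamma v_{t-\delta}.$$
Hence $\mathbf E[a\sin\lambda Y]$ and $\mathbf E\cos2\lambda Y$ tend to zero in $L_1(dt)$, so $c_\lambda\to\kappa\gamma/2$. Solving (22) gives $m\to-\kappa\gamma/|G^*y|^2$ in $L_1(dt)$. Since $N(t,v^\lambda)\ge|\langle y,z(t)\rangle m(t)|$, we conclude that $v^\lambda\notin\mathcal V_M$ for large $\lambda$. ■

**Corollary 6.3.** *Let $\mathcal G_t=\mathcal F_t$.*

(a) *Let $G$ be Hilbert-Schmidt and $x_0\in L_4(\Omega,X)$. Suppose $V$ is dense in $X$ and $S$ restricts to a $C_0$-semigroup on $V$. Consider all systems (1) with $\sigma=G$ and $f$ of class (D) as a $V$-valued function. Then (16) holds for all these systems and all controls if and only if $V\subset\operatorname{Ran}G$.*

(b) *For $dx=(Ax+Bu)dt+G\,dW$ in $\mathbb R^n$, with $U$ a Euclidean unit ball, (16) holds for all controls if and only if*
$$\operatorname{Ran}[B,AB,\dots,A^{n-1}B]\subset\operatorname{Ran}G.$$

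**Proof.** (a) If $V\subset\operatorname{Ran}G$, the closed graph theorem gives (15). Also (N1) holds, since $D(A)\cap V$ is dense in $X$. Put $b^\varepsilon\equiv f(t,x^\varepsilon,\mu^\varepsilon,u^\varepsilon)$. Its difference quotients converge by Theorem 4.2 and (12), and its fourth moments are bounded by linear growth. So Theorem 6.1 applies. Conversely, apply Theorem 6.2 to $p\in V\setminus\operatorname{Ran}G$, noting that $z(t)\ne0$ for small $t>0$.

(b) The inclusion gives (15) with $V=\operatorname{Ran}B$. Conversely, Theorem 6.2 forces $z(t)\in\operatorname{Ran}G$ almost everywhere, for each $p\in\operatorname{Ran}B$. Differentiating at zero gives $A^jp\in\operatorname{Ran}G$ for all $j\ge0$. ■

**Remark 6.4.** Take $V=X$ infinite dimensional. A Hilbert-Schmidt operator $G$ is not onto. So for every such noise and every semigroup, the convergence asserted in [1, Lemma 6.1] fails for some linear system.

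Hypoellipticity does not restore it. For $dx_1=x_2dt$, $dx_2=u\,dt+dW$ with $x_0=0$, the law is a nondegenerate Gaussian under deterministic controls. Yet (16) fails for some adapted controls, by part (b).

For general $A$ and noninvariant $V$, a gap remains between (15) and the necessary condition of Theorem 6.2.

## 7. Necessary conditions of optimality

Let $\mathcal U_{ad}$ be a convex set of controls, and let
$$J(u)\equiv\mathbf E\Big\{\int_I\ell(t,x,\mu,u)dt+\Phi(x(T),\mu(T))\Big\},$$
with $\ell$ of class (D). Assume that $\eta\mapsto\mathbf E\Phi(\eta,\mathcal P(\eta))$ is locally Lipschitz on $L_2^{\mathcal F_T}(\Omega,X)$ and has a Gâteaux gradient $\Phi^o$ at $x^o(T)$. In case (a) of Theorem 4.1, this holds for every $\Phi$ of class (D), by (12).

**Theorem 7.1.** *Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $W$. Let $u^o$ minimize $J$ over $\mathcal U_{ad}$ and satisfy one of the three cases of Theorem 4.1. Let $\ell^o\in L_2^{\mathcal F}(I,X)$ represent the functional $\zeta\mapsto\mathbf E\int_I\ell'\zeta\,dt$. Then*
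$$-d\psi=(A^*\psi+f'^*\psi+\sigma'^*\Psi+\ell^o)dt-\Psi\,dW,\qquad\psi(T)=\Phi^o,\tag{23}$$
*has a unique square integrable adapted mild solution $(\psi,\Psi)$. For every $u\in\mathcal U_{ad}$,*
$$\mathbf E\int_I\big\{\delta\ell+\langle\psi,\delta f\rangle+\operatorname{Tr}(\Psi\,\delta\sigma^*)\big\}dt\ge0.\tag{24}$$

**Proof.** The operators $f',\sigma'$ are bounded on the spaces $L_2^{\mathcal F}$ and commute with multiplication by indicators of time sets. The same is true of their adjoints. For a given square integrable driver, the backward equation has a unique mild solution by Hu and Peng [15]. Their contraction argument on short intervals uses only mean square Lipschitz bounds, so it solves (23).

Theorem 4.2, formula (12) for $\ell$, and optimality give
$$0\le\lim_{\varepsilon\downarrow0}\frac{J(u^\varepsilon)-J(u^o)}\varepsilon=\mathbf E\langle\Phi^o,z(T)\rangle+\mathbf E\int_I\{\langle\ell^o,z\rangle+\delta\ell\}dt.$$
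In (11) and (23), regard the forcing terms as given processes and replace $A$ by its Yosida approximation. Apply Itô's formula to $\langle\psi,z\rangle$ and pass to the limit. The terms containing $f'$ and $\sigma'$ cancel with their adjoints, leaving
$$\mathbf E\langle\Phi^o,z(T)\rangle+\mathbf E\int_I\langle\ell^o,z\rangle dt=\mathbf E\int_I\{\langle\psi,\delta f\rangle+\operatorname{Tr}(\Psi\,\delta\sigma^*)\}dt.$$
This proves (24). ■

**Remark 7.2.** The state derivatives in (23) are ordinary Gâteaux derivatives, which exist along the optimal trajectory by Lemma 3.1(b). No generalized gradient or extension of the probability space is needed. If (N1) holds and the control acts only on the drift, no time regularity of $u^o$ is required.
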